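# The Lag Threshold of Tabular Natural Policy Gradient, With and Without Taylor Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed reinforcement learning agent learns from a policy that is up to $\tau$ updates old. We study how much lag tabular natural policy gradient tolerates at a constant step size $\eta$, when its critic is a Taylor expansion around the stale policy. For rewards in $[0,1]$ and $\eta(\tau+1)\le c(1-\gamma)$, the last iterate converges at the on-policy rate $O(1/T)$. This holds with any number of correction terms, including none, and it needs no trust region.

Conversely, for $\gamma\ge0.99$ and $\eta\tau\ge C(1-\gamma)$, we construct small MDPs and periodic schedules on which the iterates cycle forever, although every critic is computed exactly. With zero or one correction term, the converse holds at every lag. With any larger finite number, it holds at lag one, and at every lag if the correction uses a periodically refreshed target policy. The constants $c$ and $C$ are absolute. In particular, one step of lag destroys the guarantee that natural policy gradient converges for all step sizes.

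## 1. Introduction

Large reinforcement learning (RL) systems separate the actors that collect data from the learner that updates the policy (Mnih et al., 2016; Espeholt et al., 2018; Noukhovitch et al., 2025). The actors then lag behind the learner, and too much lag can stall or destabilize training (Osband, 2026; Yang et al., 2026). Tang, Valko and Munos (2020) proposed to correct the mismatch by expanding the learner's Q-function around the actors' policy. They proved that the expansion converges when the two policies are within $\ell_1$ distance $(1-\gamma)/\gamma$ at every state. Their experiments imposed no such constraint on the higher-order method, and they found that it degraded more slowly as the lag grew. This leaves two questions. How much lag can policy optimization tolerate? Does the order of the expansion change the answer?

For intuition, consider gradient ascent on $-\beta\theta^2/2$ with gradients that are $\tau\ge 1$ steps old. It is stable until $\eta\tau$ reaches the order of $1/\beta$. For natural policy gradient (NPG; Kakade, 2001), it is unclear what should replace $\beta$. Over $\tau$ updates, a policy can move by about $\eta\tau/(1-\gamma)$, so the radius above suggests $\eta\tau\lesssim(1-\gamma)^2$. On the other hand, on-policy NPG converges for every step size (Agarwal et al., 2021), which suggests that there might be no limit at all.

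We show that the critical scale in the tabular setting is $\eta\tau\asymp1-\gamma$. Below it, lag does not change the order of the convergence bound. Above it, for $\gamma\ge0.99$, NPG can remain far from optimal forever, and adding a correction term does not prevent such failures. The positive result rests on the fact that NPG moves along Q-functions, whose variances sum to a bounded quantity along a trajectory. The learner and the actors therefore generate similar trajectories, even when they differ by a constant at individual states.

Section 2 gives a convergence condition for Taylor expansions that captures this effect. Section 3 states the convergence theorem, and Section 4 gives the counterexamples. We discuss related work and limitations in Section 5.

## 2. Taylor expansion along trajectories

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal X$ and $\mathcal A$, transitions $p$, rewards $r\ge0$ and discount $\gamma\in[0,1)$. Let $H\triangleq1/(1-\gamma)$. Let $R>0$ be an upper bound on the Q-functions of all policies. For rewards in $[0,1]$ we may take $R=H$.

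For a state function $W$ and a state-action function $Q$, write
$$
(PW)(x,a)\triangleq\gamma\sum_yp(y|x,a)W(y),\qquad \langle\pi,Q\rangle(x)\triangleq\sum_a\pi(a|x)Q(x,a).
$$
Let $P^\pi W\triangleq\langle\pi,PW\rangle$ and $N^\pi\triangleq\sum_{t\ge0}(P^\pi)^t$. Then $V^\pi=N^\pi\langle\pi,r\rangle$ and $Q^\pi=r+PV^\pi$. Inequalities between functions are pointwise, and $\|\cdot\|$ is the supremum norm.

### 2.1 The expansion

Given a behavior policy $\mu$ with full support and a target policy $\nu$, set $W_0=V^\mu$, $U_0=Q^\mu$ and
$$
f_j\triangleq\langle\nu-\mu,U_{j-1}\rangle,\qquad W_j\triangleq N^\mu f_j,\qquad U_j\triangleq PW_j\qquad(j\ge1).\tag{1}
$$
These $U_j=U_j(\nu,\mu)$ are the Taylor terms of Tang et al. (2020). They show that $U_0+\dots+U_K$ is also the result of applying the $Q(\lambda)$ operator of Harutyunyan et al. (2016), with $\lambda=1$, $K$ times to $Q^\mu$.

### 2.2 A convergence condition

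Let $\mathrm{Var}_\mu Q(x)$ be the variance of $Q(x,a)$ under $a\sim\mu(\cdot|x)$. Define the state functions
$$
[Q]_\mu\triangleq\big(N^\mu\,\mathrm{Var}_\mu Q\big)^{1/2},\qquad \chi(\nu,\mu)\triangleq\mathrm{Var}_\mu(\nu/\mu).
$$
At each starting state, $[\cdot]_\mu$ is a seminorm. It measures how much the actions affect $Q$ over a whole trajectory.

**Proposition 1.** (proved in Appendix A) *Let $X=N^\mu\chi(\nu,\mu)$, and suppose that $2X\le\xi^2$ for some $\xi\in(0,1/2]$.*

*(a) We have $Q^\nu=\sum_{j\ge0}U_j$, with $\|U_j\|\le\xi^jR$ and*
$$
[U_j]_\mu\le\xi^j\min\Big\{\sqrt2R,\ \ [Q^\mu]_\mu+2R\sqrt X/\xi\Big\}.
$$
*(b) For every state function $g\ge0$,*
$$
\|N^\nu g\|\le2\|N^\mu g\|,\qquad N^\nu g\le2N^\mu g+4\|N^\mu g\|\,X.
$$

The condition restricts only the divergence accumulated along a trajectory. The bounds that depend on the starting state will let us pay for the errors caused by lag with the progress made from that same state.

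## 3. Policy optimization with lag

### 3.1 The algorithm

Fix a step size $\eta>0$, a maximal lag $\tau\ge0$, a number of correction terms $K\in\{0,1,\dots,\infty\}$, and a policy $\pi_0$ with full support.

**Algorithm 1: Lagged NPG with $K$ correction terms.** For $k=0,1,2,\dots$:

1. The *schedule* selects a behavior policy $\mu_k$ and a target policy $\nu_k$ from $\{\pi_i:(k-\tau)_+\le i\le k\}$.
2. Form the critic $\hat Q_k=\sum_{j=0}^KU_j(\nu_k,\mu_k)$. The learner receives $\tilde Q_k=\hat Q_k+e_k$, where $\|e_k\|\le\varepsilon$.
3. Update $\pi_{k+1}(a|x)\propto\pi_k(a|x)\exp\big(\eta\tilde Q_k(x,a)\big)$.

We call the target *current* if $\nu_k=\pi_k$ for all $k$. Other choices model a target network. We call the critics *exact* if $\varepsilon=0$.

**Connection to surrogate objectives.** For $K=0$ the critic is $Q^{\mu_k}$, and the target plays no role. The update is then a natural gradient step on the first-order surrogate $L_1$ of TRPO and PPO (Schulman et al., 2015, 2017), with states drawn from the behavior policy. The case $K=1$ corresponds to the second-order surrogate $L_1+L_2$ of Tang et al. (2020). Its gradient corrects the action values by $U_1$ and also reweights the states. Algorithm 1 keeps the first correction and, like tabular NPG, uses the same step size at all states.

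### 3.2 Convergence below the threshold

**Theorem 1.** (proved in Appendix B) *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$
\kappa\triangleq\eta(\tau+1)R\le c\qquad\text{and}\qquad\varepsilon\le R/H.
$$
*Then, for every $K$ and every schedule, Algorithm 1 is well defined, and for every policy $\pi$ and every $T\ge1$,*
$$
V^\pi-V^{\pi_T}\le\frac{N^\pi\,\mathrm{KL}(\pi\|\pi_0)+Hb}{\eta T}+5H\varepsilon,\qquad b=C\kappa.
$$
*If the target is current, we may take $b=C\eta R+(C\kappa)^{K+1}$.*

**Interpretation.** Take rewards in $[0,1]$, uniform $\pi_0$, exact critics and a current target. The bound becomes
$$
\|V^*-V^{\pi_T}\|\le\frac{H\log|\mathcal A|}{\eta T}+\frac{CH^2}{T}+\frac{H(C\kappa)^{K+1}}{\eta T}.
$$
Up to the constant $C$, the first two terms are the on-policy bound of Agarwal et al. (2021). The third is the cost of lag. Each correction term multiplies it by $C\kappa$, and already at $K=0$ it is at most of the order of the first term. With $\eta=c/((\tau+1)H)$, accuracy $\delta$ is reached after $O((\tau+1)H^2\log(2|\mathcal A|)/\delta)$ updates.

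**No trust region is needed.** The proof shows that $(\nu_k,\mu_k)$ always satisfies the condition of Proposition 1. The $\ell_1$ radius $(1-\gamma)/\gamma$ can nevertheless be exceeded by a factor of order $H$. For example, suppose that two actions lead to absorbing states with rewards $0$ and $1$. Their log-odds move by $\gamma\eta\tau H$ in $\tau$ updates, which Theorem 1 allows to be a constant.

**Episodic tasks.** The proof uses only that $P$ is substochastic and $N^\pi\mathbf 1\le H$. It therefore applies to undiscounted episodes whose expected length is at most $H$ under every policy. If the total reward is at most one, the condition is $\eta(\tau+1)\le c$, whatever the length of the episodes.

## 4. Cycles above the threshold

In this section, rewards lie in $[0,1]$, critics are exact, and $\gamma\ge0.99$. Each MDP and its initial policy may depend on the parameters of the algorithm.

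### 4.1 Without correction

Consider a pipeline in which the actors collect the next batch while the learner makes $n$ updates on the previous one. Then
$$
\mu_k=\pi_{n(\lfloor k/n\rfloor-1)_+},\tag{2}
$$
and the lag is at most $2n-1$. For $n=1$, the update after the first step is simply $\pi_{k+1}\propto\pi_k\exp(\eta Q^{\pi_{k-1}})$.

**Theorem 2.** (proved in Appendix C) *Let $K=0$ and $n\eta\ge2\cdot10^4(1-\gamma)$. There is an MDP with 18 states and 6 actions, an initial policy with full support, and a state $x_0$, such that under schedule (2) the iterates are eventually periodic and*
$$
V^*(x_0)-V^{\pi_{nj}}(x_0)\ge H/100\qquad\text{for all }j\ge0.
$$

Thus every policy that is ever sent to the actors loses a constant fraction of the largest possible return. The failure involves neither sampling nor function approximation.

### 4.2 With correction

Now let the actors be synchronized every $\tau+1$ updates:
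$$
\mu_k=\pi_{(\tau+1)\lfloor k/(\tau+1)\rfloor}.\tag{3}
$$
For $K=0$, the synchronized policies follow on-policy NPG with step size $(\tau+1)\eta$, so their values converge for every $\eta$. A correction can destroy this property.

**Theorem 3.** (proved in Appendix D) *Let $1\le K<\infty$ and $n\eta\ge2\cdot10^4(1-\gamma)$. Use schedule (3) with $\tau=2n-1$ and the target $\nu_k=\pi_{n\lfloor k/n\rfloor}$, which is current if $n=1$. There is an MDP with 4 states and 2 actions, and an initial policy with full support, such that $\pi_{2nj}=\pi_0$ for all $j$ and $\|V^*-V^{\pi_0}\|\ge13/(n\eta)$.*

With one correction term, the failure persists when the individual steps are small and the target is always current.

**Theorem 4.** (proved in Appendix E) *There are absolute constants $\tau_0,C,c>0$ with the following property. Let $K=1$, $\tau\ge\tau_0$ and $\eta(\tau+1)\ge C(1-\gamma)$. Use schedule (3) with a current target. There is an MDP with 4 states and 2 actions, and an initial policy with full support, such that $\pi_{(\tau+1)j}=\pi_0$ for all $j$ and $\|V^*-V^{\pi_0}\|\ge c/(\eta(\tau+1))$.*

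At the smallest step sizes that they allow, both theorems give a loss of order $H$.

### 4.3 The critical step size

Let $\eta^*(K,\tau,\gamma)$ be the supremum of the step sizes for which $V^{\pi_k}\to V^*$ for every MDP, every initial policy with full support, and every schedule with lag at most $\tau$ and a current target.

**Corollary 1.** *Let $\g\ge0.99$ and $\tau\ge1$, with rewards in $[0,1]$ and exact critics. If $K\in\{0,1\}$, or if $\tau=1$ and $K<\infty$, then*
$$
\eta^*(K,\tau,\gamma)=\Theta\!\left(\frac{1-\gamma}{\tau}\right),
$$
*with absolute constants. If schedules may also use a periodically refreshed target, the same holds for all finite $K$ and all $\tau\ge1$.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, use Theorems 2 and 3 with $n=\lceil\tau/2\rceil$. The one remaining case is $K=1$ with a current target. There, use Theorem 4 if $\tau\ge\tau_0$, and Theorem 3 with $n=1$ otherwise. ∎

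## 5. Discussion and conclusion

The closest convergence results that we know of fall into three groups.

- On-policy NPG converges at arbitrary step sizes (Agarwal et al., 2021; Liu et al., 2024). These analyses rely on monotonic improvement, which lag can break.
- Regret bounds for MDPs with delayed feedback (Lancewicki et al., 2022) handle adversarial rewards. Applied to a fixed MDP, they give an average error of order $\sqrt{\tau/T}$, with a step size that decreases with $T$.
- Delayed gradient methods (Stich and Karimireddy, 2020) and asynchronous actor-critic methods (Shen et al., 2023) are analyzed through smoothness in the parameters.

Theorem 1 instead gives a last-iterate $1/T$ rate, independent of the number of states, up to the largest possible order of step size. We know of no earlier example in which lag alone prevents tabular NPG from converging. The counterexamples of Williams and Baird (1993) for asynchronous policy iteration use partial policy evaluation, whereas Theorem 2 uses exact Q-functions.

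Several of our tools are classical. Summing variances along trajectories goes back to Sobel (1982); see also Azar et al. (2013). Proposition 1 is in the spirit of the change-of-measure theory of BMO martingales (Kazamaki, 1994). The last step of Appendix B is a perturbed form of the identity between the NPG flow and the regularization path (Müller and Cayci, 2024). Prescribing a cycle and then fitting a problem to it is a standard method in optimization (Goujaud et al., 2023), and Appendix E uses rotated vector fields (Duff, 1953).

Our results have limits. They concern tabular updates and worst-case MDPs, so they do not contradict the gains that Tang et al. (2020) observed on Atari. The cycles are exact and tuned to the step size, and we do not claim that they attract nearby runs. The constants in the two directions are far apart. Finally, for $K\ge2$ with a current target, we prove only $c(1-\gamma)/\tau\le\eta^*\le C(1-\gamma)$, which leaves the dependence on large $\tau$ open.

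In summary, the tolerance of tabular NPG to lag is governed by the product of step size, lag and value range. When this product is small, Taylor corrections reduce our bound on the cost of lag geometrically. In the cases covered by Corollary 1, they change the largest safe product by at most a constant factor.

## References

Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*.

Azar, M. G., Munos, R., and Kappen, H. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.

Duff, G. F. D. (1953). Limit-cycles and rotated vector fields. *Annals of Mathematics*.

Espeholt, L., et al. (2018). IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. *ICML*.

Goujaud, B., Dieuleveut, A., and Taylor, A. (2023). Counter-examples in first-order optimization: A constructive approach. *IEEE Control Systems Letters*.

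Harutyunyan, A., Bellemare, M., Stepleton, T., and Munos, R. (2016). Q(λ) with off-policy corrections. *ALT*.

Kakade, S. (2001). A natural policy gradient. *NeurIPS*.

Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Springer.

Lancewicki, T., Rosenberg, A., and Mansour, Y. (2022). Learning adversarial Markov decision processes with delayed feedback. *AAAI*.

Liu, J., Li, W., and Wei, K. (2024). Elementary analysis of policy gradient methods. arXiv:2404.03372.

Mnih, V., et al. (2016). Asynchronous methods for deep reinforcement learning. *ICML*.

Müller, J. and Cayci, S. (2024). Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.

Noukhovitch, M., et al. (2025). Asynchronous RLHF: Faster and more efficient off-policy RL for language models. *ICLR*.

Osband, I. (2026). Delightful policy gradient under distributed friction. arXiv:2603.20521.

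Schulman, J., et al. (2015). Trust region policy optimization. *ICML*.

Schulman, J., et al. (2017). Proximal policy optimization algorithms. arXiv:1707.06347.

Shen, H., Zhang, K., Hong, M., and Chen, T. (2023). Towards understanding asynchronous advantage actor-critic: Convergence and linear speedup. *IEEE Transactions on Signal Processing*.

Sobel, M. (1982). The variance of discounted Markov decision processes. *Journal of Applied Probability*.

Stich, S. and Karimireddy, S. P. (2020). The error-feedback framework: SGD with delayed gradients. *JMLR*.

Tang, Y., Valko, M., and Munos, R. (2020). Taylor expansion policy optimization. *ICML*. arXiv:2003.06259.

Williams, R. and Baird, L. (1993). Analysis of some incremental variants of policy iteration. Technical report, Northeastern University.

Yang, J., et al. (2026). Stale but stable: Staleness-adaptive trust regions for stabilizing asynchronous reinforcement learning. arXiv:2607.18722.

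## A. Proof of Proposition 1

**Two basic estimates.** Applying Cauchy–Schwarz over actions and then over states gives
$$
N^\mu\big|\langle\nu-\mu,Q\rangle\big|\le\sqrt X\,[Q]_\mu.\tag{4}
$$
Next, let $\rho$ be any reward function, and suppose that $Q=\rho+PW$ and $W=\langle\mu,Q\rangle$. Since $(PW)^2\le P(W^2)$, we have $Q^2\le2\rho Q+P(W^2)$. Hence
$$
\mathrm{Var}_\mu Q\le2\langle\mu,\rho Q\rangle-(I-P^\mu)(W^2),\qquad\text{so}\qquad[Q]_\mu^2\le2N^\mu\langle\mu,\rho Q\rangle.
$$
Take first $\rho=r$, and then $\rho=f$ for a state function $f$. With $F=N^\mu|f|$, we obtain
$$
[Q^\mu]_\mu^2\le2R^2,\qquad[PN^\mu f]_\mu^2\le2\|F\|\,F.\tag{5}
$$

**Part (a).** Let $S=\sqrt2R$, $t=[Q^\mu]_\mu+S\sqrt{2X}/\xi$ and $F_j=N^\mu|f_j|$. We prove $[U_j]_\mu\le\xi^j\min\{S,t\}$ by induction. The case $j=0$ follows from (5). If the bound holds for $j$, then (4) gives
$$
F_{j+1}\le\sqrt X\,[U_j]_\mu,\qquad\|U_{j+1}\|\le\|W_{j+1}\|\le\|F_{j+1}\|\le\xi^{j+1}R.
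$$
By (5), $[U_{j+1}]_\mu^2\le\xi^{j+1}S\sqrt{2X}\,[U_j]_\mu$. Since $S\sqrt{2X}\le\xi\min\{S,t\}$, the bound holds for $j+1$.

For $j\ge1$ we have $\langle\mu,U_j\rangle=W_j-f_j$. Telescoping gives
$$
\Big\langle\nu,\sum_{j=0}^KU_j\Big\rangle=\sum_{j=0}^KW_j+f_{K+1}.\tag{6}
$$
Letting $K\to\infty$ shows that $W=\sum_jW_j$ solves $W=\langle\nu,r+PW\rangle$. Thus $W=V^\nu$ and $\sum_jU_j=Q^\nu$.

**Part (b).** Run (1) with the reward $g$, and set $F_0=W_0=N^\mu g$. By (4) and (5),
$$
F_{j+1}\le\sqrt{2X\|F_j\|F_j}\le\tfrac12F_j+X\|F_j\|.
$$
The first inequality gives $\|F_j\|\le\xi^j\|F_0\|$. As in part (a), it follows that $N^\nu g=\sum_jW_j\le\Sigma$, where $\Sigma\triangleq\sum_jF_j\le2\|F_0\|$. Summing the second inequality gives $\Sigma-F_0\le\Sigma/2+2X\|F_0\|$, which proves the pointwise bound. ∎

## B. Proof of Theorem 1

We write $\lesssim$ for an inequality up to an absolute constant, and we take $c$ sufficiently small. Set
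$$
m=\tau+1,\qquad\xi=46\kappa\le\tfrac14,\qquad N_k=N^{\pi_k},\qquad g_k=\mathrm{Var}_{\pi_k}\tilde Q_k,\qquad E_k=N_kg_k.
$$
Note that $[e_k]_\pi\le\sqrt H\varepsilon\le R$ for every policy $\pi$.

We use the following facts at a single state. Suppose that $\nu\propto\mu e^h$ and $\max h-\min h\le\log2$. Then $\nu/\mu\in[1/2,2]$, so variances under $\mu$ and $\nu$ differ by a factor of at most two. Moreover,
$$
\chi(\nu,\mu)\le4\mathrm{Var}_\mu h,\qquad
\langle\nu-\mu,h\rangle\ge\tfrac12\mathrm{Var}_\mu h,\qquad
0\le\log\langle\mu,e^h\rangle-\langle\mu,h\rangle\le\mathrm{Var}_\mu h.\tag{7}
$$
The first bound holds because $\nu/\mu$ is a 2-Lipschitz function of $h$. The other two follow by integrating the second derivative of $s\mapsto\log\langle\mu,e^{sh}\rangle$, which lies between $\frac12\mathrm{Var}_\mu h$ and $2\mathrm{Var}_\mu h$ on $[0,1]$.

### B.1 Nearby iterates generate similar trajectories

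Call $i$ and $l$ *neighbors* if $|i-l|\le m$. We prove by induction on $k$ that
$$
\|\tilde Q_k\|\le3R,\qquad\|E_k\|\le64R^2,\qquad2N_i\chi(\pi_l,\pi_i)\le\xi^2\ \text{ for all neighbors }i,l\le k.\tag{8}
$$
Assume (8) at all earlier times. For neighbors $i,l\le k$ we have $\pi_l\propto\pi_ie^h$, where $h=\pm\eta\sum_j\tilde Q_j$ and the sum runs over $\min(i,l)\le j<\max(i,l)$. The oscillation of $h$ is at most $6\kappa\le\log2$. Each such $j$ is a neighbor of $i$, so (7) and Cauchy–Schwarz give
$$
\chi(\pi_l,\pi_i)\le8\eta^2m\sum_jg_j.\tag{9}
$$
Suppose first that $i<k$. By induction, Proposition 1(b) applies with behavior $\pi_j$ and target $\pi_i$. It gives $\|N_ig_j\|\le2\|E_j\|\le128R^2$. Hence
$$
2N_i\chi(\pi_l,\pi_i)\le2048\kappa^2\le\xi^2.
$$
This includes $l=k$. Proposition 1(b) therefore also applies with behavior $\pi_j$ and target $\pi_k$, and the same calculation covers $i=k$.

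Proposition 1(a) now applies to $(\nu_k,\mu_k)$. It shows that $\hat Q_k$ is well defined, with $\|\hat Q_k\|\le2R$ and $[\hat Q_k]_{\mu_k}\le2\sqrt2R$. Thus $\|\tilde Q_k\|\le3R$ and $[\tilde Q_k]_{\mu_k}\le4R$. Finally, $\|E_k\|\le2\|N^{\mu_k}g_k\|\le4(4R)^2$. This proves (8).

### B.2 Bounds at a fixed starting state

Fix $k$ and let $I=\{(k-\tau)_+,\dots,k\}$. Define the state functions
$$
G=\frac1m\sum_{j\in I}g_j,\qquad M=\max_{i\in I}N_iG,\qquad\bar E_k=\frac1m\sum_{j\in I}E_j,\qquad Y_k=E_k+\bar E_k+H\varepsilon^2.
$$
By (9), $N_i\chi(\pi_l,\pi_i)\le8(\eta m)^2M$ for $i\in I$ and $l\in I\cup\{k+1\}$. For $i,j\in I$, Proposition 1(b) and (8) then give
$$
N_ig_j\le2E_j+2048\kappa^2M\le2E_j+M/4.
$$
Summing over $j\in I$, dividing by $m$ and maximizing over $i$ yields $M\le3\bar E_k$. Consequently,
$$
N_i\chi(\pi_l,\pi_i)\lesssim(\eta m)^2Y_k,\qquad N_ig_k\lesssim Y_k\qquad(i\in I,\ l\in I\cup\{k+1\}).\tag{10}
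$$

### B.3 The error of the critic

Write $\mu=\mu_k$. For either target $\nu\in\{\nu_k,\pi_{k+1}\}$, Proposition 1(a) and (10) give
$$
[U_j(\nu,\mu)]_\mu\le\xi^j\big([Q^\mu]_\mu+C\sqrt{Y_k}\big),
$$
because $\eta mR/\xi$ is an absolute constant. We also have $[\tilde Q_k]_\mu^2\le2N^\mu g_k\lesssim Y_k$. Since $Q^\mu=\tilde Q_k-e_k-\sum_{j=1}^KU_j(\nu_k,\mu)$, the triangle inequality gives
$$
[Q^\mu]_\mu\le C\sqrt{Y_k}+2\xi[Q^\mu]_\mu.
$$
We absorb the last term into the left side. For both targets and all $j\ge0$, it follows that
$$
[U_j(\nu,\mu)]_\mu\lesssim\xi^j\min\{R,\sqrt{Y_k}\}.\tag{11}
$$
Let $D_k=Q^{\pi_{k+1}}-\hat Q_k$. The terms $U_0$ cancel in this difference, so $[D_k]_\mu\lesssim\kappa\min\{R,\sqrt{Y_k}\}$. Apply Proposition 1(b) to $g=\mathrm{Var}_\mu D_k$ with target $\pi_k$, and use (10):
$$
[D_k]_{\pi_k}^2\le2N_kg\lesssim\kappa^2Y_k+\kappa^2R^2(\eta m)^2Y_k\lesssim\kappa^2Y_k.\tag{12}
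$$

### B.4 The total movement is bounded

The Bellman equations give
$$
V^{\pi_{k+1}}-V^{\pi_k}=N_k\langle\pi_{k+1}-\pi_k,Q^{\pi_{k+1}}\rangle.
$$
Substitute $Q^{\pi_{k+1}}=\tilde Q_k+D_k-e_k$. By (7), (4) and (12),
$$
V^{\pi_{k+1}}-V^{\pi_k}\ge\frac\eta2E_k-2\eta\sqrt{E_k}\,[D_k-e_k]_{\pi_k}\ge\frac\eta4E_k-C\eta\big(\kappa^2Y_k+H\varepsilon^2\big).
$$
Sum over $k<T$. The left side sums to at most $R$, and $\sum_{k<T}\bar E_k\le\sum_{k<T}E_k$. For small $c$, we can therefore absorb the terms containing $\kappa^2E_k$ and $\kappa^2\bar E_k$. At every state, we obtain
$$
\eta\sum_{k<T}Y_k\lesssim R+\eta TH\varepsilon^2.\tag{13}
$$

### B.5 The last iterate

By (1), $\hat Q_k=r+P\hat V_k$, where $\hat V_k=\sum_{j=0}^KW_j$. Define
$$
S=\eta\sum_{k<T}\hat V_k,\qquad
\bar e=\eta\sum_{k<T}\big(e_k-\langle\pi_k,e_k\rangle\big),
$$
$$
u=\sum_{k<T}\Big(\log\langle\pi_k,e^{\eta\tilde Q_k}\rangle-\eta\hat V_k-\eta\langle\pi_k,e_k\rangle\Big).
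$$
Summing the logarithms of the updates gives
$$
\log(\pi_T/\pi_0)=\eta Tr+PS-S+\bar e-u.\tag{14}
$$
By (7) and (6), the $k$-th term of $u$ has absolute value at most
$$
\eta^2g_k+\eta|f_{K+1}|+\eta\big|\langle\pi_k-\nu_k,\hat Q_k\rangle\big|,
$$
where $f_{K+1}$ belongs to the pair $(\nu_k,\mu_k)$ and is zero if $K=\infty$.

Since $g\le N^\pi g$ for $g\ge0$, we have $g_k\le Y_k$. For the same reason, (4), (10) and (11) give
$$
|f_{K+1}|\lesssim\eta m\,\xi^KY_k,\qquad\big|\langle\pi_k-\nu_k,\hat Q_k\rangle\big|\lesssim\eta m\,Y_k.
$$
For the second bound, we wrote $\pi_k-\nu_k=(\pi_k-\mu_k)-(\nu_k-\mu_k)$. That term vanishes if the target is current.

Let $b_0=\eta R+\kappa\xi^K$ for a current target, and $b_0=\kappa$ in general. By (13) and $H\varepsilon\le R$, for small $c$,
$$
2\|u\|\le Cb_0\big(1+\eta TH\varepsilon^2/R\big)\le Cb_0+\eta T\varepsilon.
$$
Now apply $N^\pi\langle\pi,\cdot\rangle$ to (14):
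$$
N^\pi\langle\pi,\log(\pi_T/\pi_0)\rangle=\eta TV^\pi-S+N^\pi\langle\pi,\bar e-u\rangle.
$$
The left side is at most $N^\pi\mathrm{KL}(\pi\|\pi_0)$, and it is nonnegative for $\pi=\pi_T$. Subtracting these two instances gives
$$
\eta T\,(V^\pi-V^{\pi_T})\le N^\pi\mathrm{KL}(\pi\|\pi_0)+2H\|u\|+2H\|\bar e\|.
$$
Since $\|\bar e\|\le2\eta T\varepsilon$, the theorem follows. ∎

## C. Proof of Theorem 2

### C.1 An embedding

All three counterexamples use the following reduction. An *episodic model* assigns to each pair $(x,a)$ a payoff $\rho(x,a)$ and continuation weights $w(y|x,a)\ge0$. We require that the total weight $w=w(x,a)$ satisfies $w\le0.99$ and that $|\rho|\le500(1-w)$. Its values are the unique solutions of
$$
q^\pi(x,a)=\rho(x,a)+\sum_yw(y|x,a)v^\pi(y),\qquad v^\pi=\langle\pi,q^\pi\rangle.
$$

Given $\gamma\ge0.99$ and $0<\sigma\le10^{-3}$, we turn the model into an MDP. Add two absorbing states, with rewards $0$ and $1$. Give $(x,a)$ the reward $r=\frac12+\sigma\rho/(1-w)\in[0,1]$. From $(x,a)$, move to $y$ with probability $w(y|x,a)/\gamma$. Otherwise move to an absorbing state, choosing the one with reward $1$ with probability $r$.

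At the original states, the Bellman equation is then
$$
Q^\pi(x,a)=(1-w)rH+\sum_yw(y|x,a)V^\pi(y),
$$
so $Q^\pi=H(\frac12+\sigma q^\pi)$. For $j\ge1$, the functions $f_j$ and $W_j$ vanish at the absorbing states, and $U_j$ is $\sigma H$ times its episodic counterpart. Algorithm 1 with step size $\eta$ in the MDP therefore coincides with Algorithm 1 with step size $\sigma H\eta$ in the model.

### C.2 Prescribing the run

Under schedule (2), the policies $\pi_{nj}$ follow the lag-one iteration with step size $n\eta$. Taking $\sigma=10^{-3}$, it suffices to do the following. For any $\zeta\ge20$, we construct a model with 16 states and 6 actions in which
$$
\pi_{k+1}\propto\pi_k\exp\big(\zeta q^{\pi_{(k-1)_+}}\big)\tag{15}
$$
is eventually periodic and always loses at least $10$ at some fixed state.

The states are the subsets $B\subseteq\{1,2,3,4\}$. In the definitions of $v_k$ and $q_k$, positive times are read modulo four, and time $0$ is treated separately. The values will be
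$$
v_0(B)=-400,\qquad v_k(B)=12\cdot\mathbf 1\{k\in B\}\quad(k\ge1).
$$
Fix $B$ and a parameter $s\in[-0.1,0.1]$. The actions are $a_1,\dots,a_4,a',a''$. We prescribe action values $q_k$ for $k\ge1$ and logits $\ell_k$ for $k\ge2$, both with period four:

| | $q_k(a_i)$ for $k\equiv i-1,\,i,\,i+1,\,i+2$ | $\ell_k(a_i)$ for $k\equiv i,\,i+1,\,i+2,\,i+3$ |
|---|---|---|
| $i\in B$ | $1,\ 12,\ 7,\ 8$ | $0,\ -6,\ -1,\ -1$ |
| $i\notin B$ | $6,\ 0,\ 11,\ 11$ | $0,\ -1,\ -8,\ -4$ |

The other two actions start the cycle. For the same ranges of $k$, set
$$
q_k(a')=q_k(a_1)+s\mathbf 1\{k\equiv1\}-s\mathbf 1\{k\equiv2\},\qquad
\ell_k(a')=\ell_k(a_1)-1+s\mathbf 1\{k\equiv3\},
$$
and set $q_k(a'')=7$ and $\ell_k(a'')=-16$. Direct substitution shows that
$$
\ell_{k+1}=\ell_k+q_{k-1}-7\qquad(k\ge2).\tag{16}
$$
At time $0$, let $q_0(a_i)=-384$, $q_0(a')=-392$ and $q_0(a'')=-400$. Define
$$
\ell_1=\ell_2-(q_0+384),\qquad\ell_0=\ell_1-(q_0+384).\tag{17}
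$$
Let $\pi_k\propto\exp(\zeta\ell_k)$. At each time, one logit exceeds all the others by at least one:

- At time $0$, the logit of $a''$ is $16$, that of $a'$ is $9$ or $14$, and the others are at most $0$.
- At time $1$, the logit of $a'$ is $1$ or $6$, and the others are at most $0$.
- At time $k\ge2$, the action $a_i$ with $i\equiv k$ has logit $0$, and the others are at most $-1$.

The leading action has value $v_k(B)$, except at time $1$, when it has value $v_1(B)+s$. Action values differ by at most $16$. Hence $\langle\pi_k,q_k\rangle$ is within $80e^{-\zeta}<0.01$ of the leading action's value.

In particular, $\langle\pi_1,q_1\rangle-\langle\pi_5,q_5\rangle$ is a continuous function of $s$ that lies within $0.02$ of $s$. Choose $s$ so that it vanishes. Then $\delta_k\triangleq v_k(B)-\langle\pi_k,q_k\rangle$ has period four for $k\ge1$, and $|\delta_k|\le0.01$ for all $k\ge0$. Set $\bar q_k=q_k+\delta_k$. We now have
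$$
\langle\pi_k,\bar q_k\rangle=v_k(B)\qquad\text{for all }k\ge0.\tag{18}
$$

### C.3 Fitting the model

At state $B$, give $a_i$ the payoff $\rho=3/4$ if $i\in B$, and $\rho=-1/4$ otherwise. Give $a'$ the same payoff as $a_1$, and give $a''$ the payoff $-4.5$. For each action, define
$$
w=\frac{\rho-\bar q_0}{400},\qquad y_k=\frac{\bar q_k-\rho}{12w}\quad(k=1,2,3,4).
$$
For $a_i$ and $a'$, we have $w\in[0.959,0.982]$ and $\bar q_k-\rho\in[0.14,11.36]$. For $a''$, we have $w\in[0.988,0.989]$ and $\bar q_k-\rho\in[11.49,11.51]$. In all cases $y_k\in[0,1]$ and $|\rho|\le500(1-w)$.

Let the action continue, with total weight $w$, to a random set $B'$ that contains each $k$ independently with probability $y_k$. By construction,
$$
\rho+w\,\mathbb E[v_k(B')]=\bar q_k\qquad\text{for all }k\ge0.
$$
Together with (18), this is the Bellman equation for $\pi_k$. Thus $v^{\pi_k}=v_k$ and $q^{\pi_k}=\bar q_k$. Since $\delta_k$ does not depend on the action, (16) and (17) show that the prescribed policies satisfy (15).

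At $B=\emptyset$ we have $v^{\pi_k}\le0$ for all $k$, whereas the optimal value is at least $\bar q_2(\emptyset,a_1)\ge10.99$. In the MDP, the loss is therefore at least $10\sigma H=H/100$. ∎

## D. Proof of Theorem 3

The critic is constant on blocks of $n$ updates, so each block is one update with step size $n\eta$. Let $\zeta=2\log999$ and $\sigma=\zeta/(n\eta H)\le10^{-3}$. By Appendix C.1, it suffices to construct a two-state model with a cycle of length two, for $n=1$ and step size $\zeta$.

**Choosing an eigenvalue.** Let $\psi(z)=2+z+\dots+z^K$. Its roots have a negative sum, so some root $\theta$ has negative real part. Since $(z-1)\psi(z)=z^{K+1}+z-2$, we have $|\theta|^{K+1}\le|\theta|+2$, and hence $|\theta|\le2$. Put
$$
s=1-\theta,\qquad\lambda=\frac{|s|^2}{\operatorname{Re}s}\in[1,5],\qquad\lambda'=\operatorname{Re}s\in[1,3],\qquad\omega=\frac{|\operatorname{Im}s|}{|s|}<0.9,
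$$
and
$$
A=\frac15\begin{pmatrix}\lambda&-\omega\lambda\\0&\lambda'\end{pmatrix},\qquad
B=\frac15\begin{pmatrix}1&0\\-\omega&1\end{pmatrix},\qquad
\Lambda=I-AB^{-1}.
$$
The matrix $AB^{-1}$ has trace $2\operatorname{Re}s$ and determinant $|s|^2$. If $\theta$ is real, then $\Lambda=\theta I$. Otherwise $\Lambda$ has the distinct eigenvalues $\theta$ and $\bar\theta$. In both cases $\psi(\Lambda)=0$.

**The model.** Let $E=I-\frac18\mathbf 1\mathbf 1^{\mathsf T}$, $w^\alpha=I-BE$ and $w^\beta=I-AE$. The matrices $I-A$ and $I-B$ are nonnegative, and the row sums of $A$ and $B$ are at least $0.02$. Thus $w^\alpha$ and $w^\beta$ have entries at least $0.0025$ and row sums at most $0.985$. Give actions $0$ and $1$ the continuation matrices
$$
w_0=w^\alpha-\frac{w^\beta-w^\alpha}{998},\qquad w_1=w^\beta+\frac{w^\beta-w^\alpha}{998}.
$$
These are nonnegative, with row sums below $0.99$. Let the payoffs be $\rho(x,a)=a-0.001$.

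Let $\alpha$ and $\beta$ choose action $1$ with probabilities $0.001$ and $0.999$, respectively, at both states. Their continuation matrices are $w^\alpha$ and $w^\beta$. Moreover, $v^\alpha=0$ and $q^\alpha=\rho$.

**The cycle.** Start from $\alpha$. The first update has $\mu=\nu=\alpha$. It raises both log-odds by $\zeta$ and therefore produces $\beta$.

The second update has $\mu=\alpha$ and $\nu=\beta$. Let $d_j(x)=U_j(x,1)-U_j(x,0)$, so that $d_0=\mathbf 1$ and $f_{j+1}=0.998\,d_j$. By (1),
$$
f_{j+1}=(w^\beta-w^\alpha)(I-w^\alpha)^{-1}f_j=\Lambda f_j.
$$
Hence $\sum_{j=0}^Kd_j=(\psi(\Lambda)-I)\mathbf 1=-\mathbf 1$, and the second update returns to $\alpha$.

The optimal value is at least $q^\alpha(x,1)=0.999$. In the MDP, $\alpha$ therefore loses at least $0.999\,\sigma H\ge13/(n\eta)$. ∎

## E. Proof of Theorem 4

**The model.** Use two states and two actions, and let $\alpha$ choose action $1$ with probability $0.1$. Set
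$$
w^\alpha=\begin{pmatrix}0.7&0.1\\0.1&0.7\end{pmatrix},\qquad
d=\begin{pmatrix}1\\-1\end{pmatrix},\qquad
J=\begin{pmatrix}-1&-3/2\\3/2&1\end{pmatrix},
$$
and define
$$
\Delta=J\operatorname{diag}(d)^{-1}(I-w^\alpha),\qquad w_a=w^\alpha+(a-0.1)\Delta,\qquad\rho(x,a)=(a-0.1)d_x.\tag{19}
$$
The matrix $\Delta$ has diagonal entries $-0.45$ and off-diagonal entries $0.55$. Thus $w_0$ and $w_1$ are strictly positive, with row sums at most $0.89$. Formula (19) therefore defines an episodic model, and it still does so for all $(d,J)$ in a neighborhood of the stated values.

In each such model, $v^\alpha=0$ and $q^\alpha=\rho$. Let $z\in\mathbb R^2$ be the log-odds of the current policy, and let $p_i=1/(1+e^{-z_i})$. By (1), with behavior $\alpha$ and $K=1$, the difference between the critic's two action values is
$$
d+J(p-0.1\cdot\mathbf 1).\tag{20}
$$
For the stated $(d,J)$, this equals $F(z)\triangleq J(p-\frac12\mathbf 1)$. Between synchronizations, Algorithm 1 is Euler's method for the vector field (20).

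**A closed orbit.** We claim that the solution of $\dot z=F(z)$ starting from the log-odds $z_\alpha$ of $\alpha$ is periodic. Swapping the two coordinates and reversing time preserves the equation. Since $z_\alpha$ lies on the diagonal, it suffices to show that the solution meets the diagonal again. We have
$$
\tfrac{d}{dt}(z_1-z_2)=-\tfrac52(p_1+p_2-1),\qquad\tfrac{d}{dt}(z_1+z_2)=\tfrac12(p_1-p_2).
$$
Initially $z_1-z_2$ increases. Suppose that it stays positive forever. Then $z_1+z_2$ is increasing, and there are two cases.

- If $z_1+z_2\to\infty$, then $p_1\to1$. It follows that $\liminf\dot z_2\ge1/4$, so $p_2\to1$. The derivative of $z_1-z_2$ then tends to $-5/2$, which is a contradiction.
- If $z_1+z_2$ converges, then $p_1-p_2$ is integrable and Lipschitz in time, so it tends to zero. Hence $z$ converges to a point of the diagonal. This point must be the only equilibrium, $z=0$. Near zero,
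$$
z_1\dot z_2-z_2\dot z_1=\tfrac18(3z_1^2+4z_1z_2+3z_2^2)+O(|z|^3).
$$
The polar angle therefore eventually grows at a rate bounded away from zero. The solution must cross the diagonal, which is again a contradiction.

This proves the claim. Let $t_0>0$ be the period.

**Closing the discrete orbit.** Identify $\mathbb R^2$ with $\mathbb C$. For $\lambda\in\mathbb C$, let $\varphi(\lambda)$ be the value at time one of the solution of $\dot z=\lambda F(z)$ starting from $z_\alpha$. Then $\varphi(t_0)=z_\alpha$.

We check that $\varphi$ has an invertible real derivative at $t_0$. Its derivative in the real direction is $F(z_\alpha)$. Its derivative in the imaginary direction is $h(1)$, where
$$
\dot h=t_0\,DF(z)h+iF(z),\qquad h(0)=0.
$$
The determinant $\omega=\det(F(z),h)$ satisfies $\dot\omega=t_0(\operatorname{div}F)\,\omega+|F|^2$ and $\omega(0)=0$. Thus $\omega(1)>0$, as required.

Choose a small closed disc around $t_0$ on which $\varphi$ is a diffeomorphism. Let $\varphi_n(\lambda)$ be the result of $n$ Euler steps of size $1/n$ for the field $\lambda F$. These maps are continuous. They converge to $\varphi$ uniformly on the disc, because $F$ is bounded and Lipschitz. By invariance of the Brouwer degree, for every $n$ above an absolute constant there is a $\lambda_n$ in the disc with $\varphi_n(\lambda_n)=z_\alpha$.

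The field $(\lambda_n/t_0)F$ is again affine in $p$. If the disc is small enough, it has the form (20) for a pair $(d,J)$ in the neighborhood above, with $d_1\ge0.9$. In the corresponding model, $n$ updates with step size $t_0/n$ lead from $\alpha$ back to $\alpha$.

Finally, take $n=\tau+1$ and $\sigma=t_0/(n\eta H)$. This is at most $10^{-3}$ when $n\eta\ge1000\,t_0(1-\gamma)$. By Appendix C.1, every synchronization in the resulting MDP finds the learner at $\alpha$. At the first state, $\alpha$ loses at least $0.9\,d_1\sigma H\ge0.8\,t_0/(n\eta)$. ∎
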